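\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}

\title{A short proof of the $O(\frac1t)$ convergence rate\\
for distributed dual averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li and Shi showed that distributed dual averaging with second-order
consensus converges at an $O(\frac1t)$ rate on smooth constrained convex
problems. Their proof and its successors control the consensus error at each
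time through the spectrum of a coupled linear system. This note replaces that
analysis by the triangle inequality, applied to whole trajectories. The
resulting proof is short and self-contained, and it covers a larger, explicit
range of stepsizes. It gives the original bound, with the same constant, when
the initial gradient estimates agree, as the original proof assumes. Otherwise
one more $O(\frac1t)$ term appears, and a two-agent example shows that the
bound is false without a correction.
\end{abstract}

\section{Introduction}

This note concerns networks of agents that minimize a sum of private convex
functions over a common set by exchanging information with their neighbors.
Dual averaging \citep{nesterov2009} suits this task because the agents can mix
dual variables, which keeps the mixing separate from the projection. Along
these lines, \citet{duchi2012} obtained an $O(\frac1{\sqrt t})$ rate, up to a
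logarithm, for nonsmooth problems. For smooth unconstrained problems, tracking
the average gradient by dynamic consensus \citep{zhu2010} gives an
$O(\frac1t)$ rate \citep{qu2018}.

\citet{liu2019} combined the two ideas and reached $O(\frac1t)$ in the presence
of constraints. The longest part of their proof bounds the consensus error. It
derives a vector recursion governed by a $2\times2$ matrix, unrolls it, computes
the eigenvalues, applies a formula for the powers of the matrix, and estimates
the resulting convolution by a weighted Cauchy--Schwarz inequality and an
exchange of sums. The closest later works, \citet{liu2023a} and
\citet{liu2023b}, study a variant of the method and also rely on the spectral
radius of a $2\times2$ matrix. Their bounds include a term for the spread of the
initial gradients. The recent streamlined analyses of \citet{qiu2026} and
\citet{alghunaim2026} address other settings, namely nonconvex mirror descent
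with Legendre kernels and unconstrained gradient tracking.

The rate, however, depends on the consensus errors only through the sum of
their squares. \emph{Can this sum be bounded directly, without solving a
recursion for its terms?} It can. Its square root is the Euclidean norm of the
error trajectory, and delaying a trajectory by one step does not increase that
norm. Each of the two consensus recursions therefore becomes a single
inequality between numbers, and two lines of algebra finish the estimate. No
matrix recursion, matrix power or convolution is needed.

The tools are classical. Closing a loop of inequalities between trajectory
norms is the small-gain method, which \citet{nedic2017} applied to gradient
tracking, using weighted maximum norms and strong convexity. Sums of squares
over a finite horizon were used for unconstrained gradient tracking by
\citet{xu2015}. The optimization step below is the usual model-function argument
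for the dual gradient method with an inexact oracle
\citep{nesterov2013,devolder2014}, and the view of averaged local gradients as
such an oracle appears in \citet{jakovetic2014}. The plan of paying for the
consensus error with the squared increments of an auxiliary sequence is that of
\citet{liu2019}. The contribution here is the shorter proof and the explicit
constants it yields.

\emph{Notation}: Points of $\mathbb{R}^m$ are written as rows, and $\one$ is the
column of $n$ ones. A bold letter such as $\bx_k$ denotes the $n\times m$ matrix
with rows $x_{1,k},\dots,x_{n,k}$, and $\bar x_k$ is the mean of these rows.
With $\Pi=I-\frac1n\one\one^{\mathrm T}$, we have $\Pi\bx_k=\bx_k-\one\bar x_k$.
The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and the norm of a
finite sequence $(\mathbf v_k)$ is $(\sum_k\|\mathbf v_k\|^2)^{1/2}$. We write
$\rho(\cdot)$ for the spectral radius and $\sigma_2(\cdot)$ for the second
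largest singular value.

\section{Problem Statement and Preliminaries}

\subsection{Problem Statement}

A network of $n\ge2$ agents seeks a minimizer $x^*$, assumed to exist, of
\[
\min_{x\in\X}\ f(x)=\sum_{i=1}^n f_i(x),
\]
where only agent $i$ knows $f_i$.

\begin{assumption}\label{as:f}
The set $\X\subseteq\mathbb{R}^m$ is closed and convex, and $0\in\X$. Every
$f_i$ is convex, and $\nabla f_i$ is $L$-Lipschitz on $\X$, where $L>0$.
\end{assumption}

Agent $i$ gives weight $p_{ij}$ to the messages of agent $j$.

\begin{assumption}\label{as:P}
The matrix $P=[p_{ij}]$ is nonnegative and doubly stochastic, and
$\beta=\sigma_2(P)<1$.
\end{assumption}

This covers the setting of \citet{liu2019}, in which the graph is connected and
the edge weights and diagonal weights are positive. The matrix $P$ has operator
norm one, fixes $\one$, and commutes with $\Pi$. Thus $\beta$ is its operator
norm on $\one^\perp$, and
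\begin{equation}\label{eq:mix}
\|\Pi P\mathbf v\|\le\beta\|\Pi\mathbf v\|
\qquad\text{for all }\mathbf v\in\mathbb{R}^{n\times m}.
\end{equation}

\subsection{Preliminaries}

\begin{definition}
A prox-function is a differentiable function $d:\X\to[0,\infty)$ such that
$d(0)=0$ and
\[
d(x)\ge d(y)+\langle\nabla d(y),x-y\rangle+\tfrac12\|x-y\|^2
\qquad\text{for all }x,y\in\X.
\]
Its projection map is $Q(u)=\arg\min_{x\in\X}\{\langle u,x\rangle+d(x)\}$.
\end{definition}

A prox-function is fixed from now on. Note that $Q(0)=0$.

\section{Algorithm Description}

\subsection{Centralized Dual Averaging}

With a constant stepsize $a>0$, dual averaging sets
$x_k=Q\big(a\sum_{l<k}\nabla f(x_l)\big)$. Only two standard properties of $Q$
will be used \citep[cf.][]{nesterov2009}.

\begin{lemma}\label{lem:Q}
For all $u,v\in\mathbb{R}^m$ and $x\in\X$,
\begin{gather}
\langle u,x\rangle+d(x)\ge\langle u,Q(u)\rangle+d(Q(u))+\tfrac12\|x-Q(u)\|^2,
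\label{eq:growth}\\
\|Q(u)-Q(v)\|\le\|u-v\|.\label{eq:nonexp}
\end{gather}
\end{lemma}

\begin{proof}
Strong convexity at $Q(u)$ and the optimality condition
$\langle u+\nabla d(Q(u)),x-Q(u)\rangle\ge0$ add up to \eqref{eq:growth}. Adding
\eqref{eq:growth} for the pairs $(u,Q(v))$ and $(v,Q(u))$ gives
$\|Q(u)-Q(v)\|^2\le\langle u-v,Q(v)-Q(u)\rangle$, and \eqref{eq:nonexp} follows.
\end{proof}

\subsection{The Distributed Dual Averaging Scheme}

Let $\nabla_k$ be the matrix with rows $\nabla f_i(x_{i,k})$, and let $g_k$ be
the mean of its rows. The method of \citet{liu2019} is
\begin{subequations}\label{eq:alg}
\begin{align}
x_{i,k}&=Q(z_{i,k}),\qquad \bz_k=a\textstyle\sum_{l<k}\bh_l,\\
\bs_{k+1}&=P\bs_k+\nabla_{k+1}-\nabla_k,\label{eq:s}\\
\bh_{k+1}&=P\bh_k+\bs_{k+1}-\bs_k,\label{eq:h}
\end{align}
\end{subequations}
for $k\ge0$, so that $\bz_0=\bx_0=0$. We allow any initialization $\bh_0=\bs_0$
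with $\bar s_0=g_0$, and we measure its spread by
\[
\pi=\|\Pi\bs_0\|=\|\bs_0-\one g_0\|.
\]
The algorithm in \citet{liu2019} starts from $\bs_0=\nabla_0$. Its analysis, in
Appendix~A of that paper, also uses $\bs_0=\one g_0$, which means $\pi=0$.

Summing \eqref{eq:h} over time and using $\bh_0=\bs_0$ eliminates $\bh$:
\begin{equation}\label{eq:z}
\bz_{k+1}=P\bz_k+a\bs_k .
\end{equation}
Since $P$ preserves means, \eqref{eq:s} gives $\bar s_k=g_k$, and then
\eqref{eq:z} gives $\bar z_k=a\sum_{l<k}g_l$.

\section{Main Result}

As in \citet{duchi2012} and \citet{liu2019}, the analysis follows the auxiliary
sequence and its running average,
\[
y_k=Q\Big(a\sum_{l<k}g_l\Big)=Q(\bar z_k),\qquad
\tilde y_t=\frac1t\sum_{k=1}^{t}y_k .
\]
Applying \eqref{eq:nonexp} to each agent gives
\begin{equation}\label{eq:xy}
\|\bx_k-\one y_k\|\le\|\Pi\bz_k\|.
\end{equation}
Fix $t\ge1$ and define
\[
Y=\Big(n\sum_{k=0}^{t-1}\|y_{k+1}-y_k\|^2\Big)^{1/2},\qquad
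Z=\Big(\sum_{k=0}^{t}\|\Pi\bz_k\|^2\Big)^{1/2},\qquad V=Y+2Z .
\]
Consider the path $\bx_k\to\one y_k\to\one y_{k+1}\to\bx_{k+1}$. By
\eqref{eq:xy}, its three steps, viewed as sequences indexed by $0\le k<t$, have
norms at most $Z$, $Y$ and $Z$. The triangle inequality therefore gives
\begin{equation}\label{eq:path}
\sum_{k=0}^{t-1}\|\one y_{k+1}-\bx_k\|^2\le V^2,\qquad
\sum_{k=0}^{t-1}\|\bx_{k+1}-\bx_k\|^2\le V^2 .
\end{equation}

The first of two lemmas says that the agents move little more than the auxiliary
sequence does.

\begin{lemma}\label{lem:consensus}
If $4aL\le(1-\beta)^2$, then $V^2\le4Y^2+\pi^2/L^2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The second bounds the objective error in terms of the same two quantities.

\begin{lemma}\label{lem:da}
For every $a>0$,
\[
a\sum_{k=1}^{t}\big(f(y_k)-f(x^*)\big)\le nd(x^*)+\tfrac12\big(aLV^2-Y^2\big).
\]
\end{lemma}

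\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Together they give the rate.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:P} hold. If $4aL\le(1-\beta)^2$, then for
all $t\ge1$,
\begin{equation}\label{eq:rate}
f(\tilde y_t)-f(x^*)\le\frac{nd(x^*)}{at}+\frac{\pi^2}{2Lt}.
\end{equation}
In particular, \eqref{eq:rate} holds under the stepsize conditions of
\citet{liu2019}, which are
\begin{equation}\label{eq:old}
\rho(E)<1,\qquad aL+\frac{aL}{(1-\rho(E))^2}\le\frac12,\qquad\text{where }
E=\begin{bmatrix}\beta&a\\ L(\beta+1)&\beta+La\end{bmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
Since $4aL\le1$, Lemma~\ref{lem:consensus} gives $aLV^2-Y^2\le a\pi^2/L$. Insert
this in Lemma~\ref{lem:da}, divide by $at$, and use the convexity of $f$ to
obtain \eqref{eq:rate}.

Now assume \eqref{eq:old} and put $r=\sqrt{aL}$. Then $r<1-\rho(E)$. The
characteristic polynomial $\lambda^2-r^2\lambda-(1+\beta)r^2$ of $E-\beta I$ is
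negative at $\lambda=r$, so it has a root above $r$, and $r<\rho(E)-\beta$.
Adding the two bounds gives $2r<1-\beta$, that is, $4aL<(1-\beta)^2$.
\end{proof}

\begin{remark}
For $\pi=0$, \eqref{eq:rate} is exactly the bound $nd(x^*)/(at)$ of
\citet{liu2019}. This case can be arranged for any problem by one exact averaging
of the initial gradients. The theorem in that paper does not list $\pi=0$ as a
hypothesis, although its proof uses it, and Section~\ref{sec:example} shows that
the statement fails without it. A correction proportional to $\pi^2$ is already
present in \citet{liu2023a,liu2023b}, who use $\bz_{k+1}=P(\bz_k+a\bs_k)$ in
place of \eqref{eq:z} and impose different stepsize conditions.
\end{remark}

\begin{remark}
The same lemmas control the local averages
$\tilde\bx_t=\frac1t\sum_{k=1}^t\bx_k$. Suppose in addition that $4aL<1$, which
\eqref{eq:old} guarantees. The left side in Lemma~\ref{lem:da} is nonnegative,
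so $Y^2\le2nd(x^*)+aLV^2$. Lemma~\ref{lem:consensus} and \eqref{eq:xy} then give
\[
t\,\|\tilde\bx_t-\one\tilde y_t\|^2\le Z^2\le\frac{V^2}{4}
\le\frac{8nd(x^*)+\pi^2/L^2}{4(1-4aL)} .
\]
\end{remark}

\section{Example}\label{sec:example}

The following instance shows that the last term of \eqref{eq:rate} cannot be
dropped when $\bs_0=\nabla_0$. Take $n=2$, $\X=\mathbb{R}$, $d(x)=x^2/2$,
$P=\frac12\one\one^{\mathrm T}$, and
\[
f_1(x)=\tfrac12x^2+x,\qquad f_2(x)=-x .
\]
Here $L=1$, $\beta=0$, $f(x)=x^2/2$ and $x^*=0$. For $a=\frac1{12}$ the
eigenvalues of $E$ are $\frac13$ and $-\frac14$, and \eqref{eq:old} holds because
$\frac1{12}+\frac3{16}<\frac12$.

We have $Q(u)=-u$ and $\bs_0=(1,-1)^{\mathrm T}$. Hence $g_0=0$,
$\bx_1=(-a,a)^{\mathrm T}$ and $g_1=-a/2$. It follows that $y_1=0$ and
$y_2=a^2/2$, so
\[
f(\tilde y_2)-f(x^*)=\frac{a^4}{32}>0=\frac{nd(x^*)}{2a}.
\]

\section{Conclusion}

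Once the errors are measured over the whole trajectory, the network enters the
analysis of distributed dual averaging through just two scalar inequalities.
They yield the $O(\frac1t)$ rate of Liu, Li and Shi for every stepsize
$a\le(1-\beta)^2/(4L)$, together with an explicit term for the initial
disagreement.

\begin{thebibliography}{99}

\bibitem[Alghunaim(2026)]{alghunaim2026}
Alghunaim, S.A. (2026). Stochastic gradient tracking over time-varying networks:
One-step Lyapunov analysis. arXiv:2608.16271.

\bibitem[Devolder et~al.(2014)]{devolder2014}
Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth
convex optimization with inexact oracle. \emph{Mathematical Programming}, 146,
37--75.

\bibitem[Duchi et~al.(2012)]{duchi2012}
Duchi, J.C., Agarwal, A., and Wainwright, M.J. (2012). Dual averaging for
distributed optimization: Convergence analysis and network scaling. \emph{IEEE
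Transactions on Automatic Control}, 57(3), 592--606.

\bibitem[Jakoveti\'c et~al.(2014)]{jakovetic2014}
Jakoveti\'c, D., Xavier, J., and Moura, J.M.F. (2014). Fast distributed gradient
methods. \emph{IEEE Transactions on Automatic Control}, 59(5), 1131--1146.

\bibitem[Liu et~al.(2019)]{liu2019}
Liu, C., Li, H., and Shi, Y. (2019). Towards an $O(\frac1t)$ convergence rate for
distributed dual averaging. arXiv:1911.05979.

\bibitem[Liu et~al.(2023a)]{liu2023a}
Liu, C., Shi, Y., Li, H., and Du, W. (2023a). Accelerated dual averaging methods
for decentralized constrained optimization. \emph{IEEE Transactions on Automatic
Control}, 68. arXiv:2007.05141.

\bibitem[Liu et~al.(2023b)]{liu2023b}
Liu, C., Zhou, Z., Pei, J., Zhang, Y., and Shi, Y. (2023b). Decentralized
composite optimization in stochastic networks: A dual averaging approach with
linear convergence. \emph{IEEE Transactions on Automatic Control}, 68.
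arXiv:2106.14075.

\bibitem[Nedi\'c et~al.(2017)]{nedic2017}
Nedi\'c, A., Olshevsky, A., and Shi, W. (2017). Achieving geometric convergence
for distributed optimization over time-varying graphs. \emph{SIAM Journal on
Optimization}, 27(4), 2597--2633.

\bibitem[Nesterov(2009)]{nesterov2009}
Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming}, 120, 221--259.

\bibitem[Nesterov(2013)]{nesterov2013}
Nesterov, Y. (2013). Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140, 125--161.

\bibitem[Qiu et~al.(2026)]{qiu2026}
Qiu, J., Zeng, Z., Mei, L., and Zhang, J. (2026). A new kernel regularity
condition for distributed mirror descent: Broader coverage and simpler analysis.
arXiv:2603.12838.

\bibitem[Qu and Li(2018)]{qu2018}
Qu, G. and Li, N. (2018). Harnessing smoothness to accelerate distributed
optimization. \emph{IEEE Transactions on Control of Network Systems}, 5(3),
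1245--1260.

\bibitem[Xu et~al.(2015)]{xu2015}
Xu, J., Zhu, S., Soh, Y.C., and Xie, L. (2015). Augmented distributed gradient
methods for multi-agent optimization under uncoordinated constant stepsizes. In
\emph{54th IEEE Conference on Decision and Control}, 2055--2060.

\bibitem[Zhu and Mart\'inez(2010)]{zhu2010}
Zhu, M. and Mart\'inez, S. (2010). Discrete-time dynamic average consensus.
\emph{Automatica}, 46(2), 322--329.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:consensus}}\label{app:A}

Apply $\Pi$ to \eqref{eq:z} and \eqref{eq:s}, and write each as one identity
between sequences:
\begin{align*}
(\Pi\bz_k)_{k=0}^t&=(0,\Pi P\bz_0,\dots,\Pi P\bz_{t-1})
 +a\,(0,\Pi\bs_0,\dots,\Pi\bs_{t-1}),\\
(\Pi\bs_k)_{k=0}^t&=(0,\Pi P\bs_0,\dots,\Pi P\bs_{t-1})
 +\big(\Pi\bs_0,\Pi(\nabla_1-\nabla_0),\dots,\Pi(\nabla_t-\nabla_{t-1})\big).
\end{align*}
The first left side has norm $Z$. Let $S$ be the norm of the second. Since
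$\|\Pi(\nabla_{k+1}-\nabla_k)\|\le L\|\bx_{k+1}-\bx_k\|$, the triangle
inequality, \eqref{eq:mix} and \eqref{eq:path} give
\[
Z\le\beta Z+aS,\qquad S\le\beta S+\sqrt{\pi^2+L^2V^2}.
\]
Hence $4aLZ\le(1-\beta)^2Z\le a\sqrt{\pi^2+L^2V^2}$, so
$16Z^2\le V^2+\pi^2/L^2$. Therefore
\[
V^2=(Y+2Z)^2\le2Y^2+8Z^2\le2Y^2+\tfrac12\big(V^2+\pi^2/L^2\big),
\]
which rearranges to the claim. \qed

\section{Proof of Lemma~\ref{lem:da}}\label{app:B}

Define
\[
\ell_k(x)=\sum_{i=1}^n\big(f_i(x_{i,k})
+\langle\nabla f_i(x_{i,k}),x-x_{i,k}\rangle\big),\qquad
\psi_k(x)=nd(x)+a\sum_{l<k}\ell_l(x).
\]
Convexity and smoothness give
$\ell_k(x)\le f(x)\le\ell_k(x)+\frac L2\|\one x-\bx_k\|^2$ for $x\in\X$. Up to an
additive constant, $\psi_k(x)$ equals $n\big(\langle\bar z_k,x\rangle+d(x)\big)$.
So $y_k$ minimizes $\psi_k$ on $\X$, and by \eqref{eq:growth},
\begin{align*}
\psi_{k+1}(y_{k+1})&=\psi_k(y_{k+1})+a\ell_k(y_{k+1})\\
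&\ge\psi_k(y_k)+\frac n2\|y_{k+1}-y_k\|^2
+af(y_{k+1})-\frac{aL}2\|\one y_{k+1}-\bx_k\|^2 .
\end{align*}
Sum over $0\le k<t$, and use $\psi_0(y_0)=0$ and \eqref{eq:path}:
\[
a\sum_{k=1}^tf(y_k)+\tfrac12\big(Y^2-aLV^2\big)
\le\psi_t(y_t)\le\psi_t(x^*)\le nd(x^*)+atf(x^*).
\]
This is the claim. \qed

\end{document}
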